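\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\scal}[1]{\langle #1\rangle}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{growth}{Growth Condition}
\newtheorem*{claim}{Claim}
\newtheorem*{cited}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Ergodicity of the zigzag process for nonsmooth potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The zigzag process is a piecewise deterministic sampler which can be run on targets whose potential has kinks. Bierkens, Roberts and Zitt proved that it is ergodic without refreshment for a class of $C^3$ potentials, and observed that this fails for the maximum norm in the plane. We identify the obstruction. For confining locally Lipschitz potentials that obey a chain rule, including the $C^1$, convex and semialgebraic ones, there can be several ergodic components only if the gradient jumps in one specific way along a hyperplane $x_i\pm x_j=c$. We give necessary and sufficient conditions for ergodicity for convex potentials in any dimension, and for nonconvex ones in the plane. A convex potential has at most $2^{d-1}(d-1)!$ ergodic components, and we determine the case of equality.
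\end{abstract}

\section{Introduction}

\subsection{Motivation}

The zigzag process \cite{BFR} samples from a density proportional to $e^{-U}$ on $\R^d$. It moves with a velocity in $\{-1,1\}^d$, whose components change sign at random times. With the smallest admissible switching rates, called canonical, a component can switch only while it moves uphill. Larger rates make the motion more diffusive \cite{BD}, so one would like to know when the canonical rates suffice for convergence to the target.

The basic result is due to Bierkens, Roberts and Zitt \cite[Theorem 1]{BRZ}. They prove convergence in total variation from every starting point if $U$ is $C^3$, has a nondegenerate local minimum, and satisfies $U(x)\ge c\ln|x|-c'$ with $c>d$. Vasdekis and Roberts \cite[Corollary 3.1]{VR} weaken the tail conditions for exponential ergodicity, but keep the smoothness and the nondegenerate minimum. The $L^2$ estimates of \cite{ADNR,LW} use second derivatives of $U$ and a refreshment of the velocity. See \cite{Survey} for a recent survey.

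Many targets are not smooth: Laplace and total variation priors, hinge losses and quantile losses all produce kinks. The zigzag process can be run on them without any smoothing. Goldman, Sell and Singh \cite{GSS} show that the target remains invariant, and piecewise smooth densities are treated in \cite{CPWF}. Invariance does not imply convergence, however. By \cite[Example 1]{BRZ}, the canonical process is reducible for the convex potential $\max(|x_1|,|x_2|)$. To our knowledge there has been no general criterion telling which kinks are harmful.

The main result of this paper is such a criterion. It extends the ergodic theorem of \cite{BRZ} to nonsmooth potentials, and for positive log-concave densities it leads to a complete description of the ergodic components. In particular, the example just mentioned is the only convex counterexample in the plane, up to a translation and a monotone change of the values of $U$.

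\subsection{Preliminaries}

Let $E=\R^d\times\{-1,1\}^d$, equipped with the product of Lebesgue and counting measure. The elements of $\{-1,1\}^d$ are called \emph{velocities}. The map $F_i$ changes the sign of the $i$th component of a velocity, and $F_I=\prod_{i\in I}F_i$. These maps also act on $E$, leaving the position fixed.

Throughout, $U:\R^d\to\R$ is locally Lipschitz and $e^{-U}$ is integrable. We write $\pi$ for the probability measure on $E$ with density proportional to $e^{-U(x)}$. Let $\partial^*U(x)$ be the set of limits of $\nabla U(y_n)$ along sequences $y_n\to x$ of points of differentiability. Our last standing assumption is the \emph{chain rule}: for every $(x,\theta)\in E$ and almost every $t\in\R$,
\begin{equation}\label{eq:chain}
\frac{d}{dt}U(x+t\theta)=\scal{p,\theta}\qquad\text{for all }p\in\partial^*U(x+t\theta).
\end{equation}
This holds for the path differentiable functions of Bolte and Pauwels \cite[Section 3]{BP}, a notion that goes back to Valadier. That class contains the $C^1$ functions, the convex functions and the locally Lipschitz semialgebraic functions, and it is stable under linear combinations and composition.

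Fix a Borel map $g$ with $g(x)$ in the convex hull of $\partial^*U(x)$ for every $x$. By \eqref{eq:chain} and Fubini's theorem, $g=\nabla U$ almost everywhere. The \emph{switching rates} are
\[
\lambda_i(x,\theta)=(\theta_ig_i(x))_++\gamma_i(x,\theta),
\]
where $\gamma_i\ge0$ is Borel, locally bounded and independent of $\theta_i$. They are \emph{canonical} if $\gamma\equiv0$. The zigzag process $Z_t=(X_t,\Theta_t)$ follows $\dot X_t=\Theta_t$ and jumps from $z$ to $F_iz$ at rate $\lambda_i(z)$. It does not explode, since the speed is finite and the rates are locally bounded. We denote its transition kernel by $P_t$. It leaves $\pi$ invariant (Lemma~\ref{lem:reversal}). As in \cite{BRZ}, the process is called \emph{ergodic} if $\|P_t(z,\cdot)-\pi\|_{\rm TV}\to0$ for every $z\in E$.

A Borel set $C\subset E$ is \emph{invariant} if for each $t$ we have $\1_C(Z_t)=\1_C(Z_0)$, $\P_\pi$-almost surely. The atoms of the $\sigma$-field of invariant sets, taken modulo null sets, are the \emph{ergodic components}.

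\subsection{How a kink can destroy ergodicity}

In the following examples the rates are canonical. The invariance of the sets described can be checked with Lemma~\ref{lem:invariant}.

\begin{example}[The maximum norm]
The angular momentum $x_i\theta_j-x_j\theta_i$ is constant between switches. Where $|x_i|>|x_j|$ it has the sign of $x_i\theta_j$, which does not involve $\theta_i$. For $U(x)=\|x\|_\infty$ only the coordinate of largest modulus can switch, so the signs of all angular momenta are conserved. For $d=2$ this is the example of \cite{BRZ}.
\end{example}

\begin{example}[A truncated cube]\label{ex:cube}
Let $d=3$ and $U(x)=\max\{\|x\|_\infty,\frac25(x_1+x_2+x_3)\}$. This convex function differs from $\|x\|_\infty$ only in the open positive orthant. Let $C$ be the open set where all three components of $x\times\theta$ are positive; it contains $((1,-1,0),(1,1,-1))$. Since $x$ is orthogonal to $x\times\theta$, no point of $C$ has its position in the positive orthant. Hence $C$ is invariant, and from almost every point of $C$ the process never visits that orthant. Thus even the positions can be sampled incorrectly, although there is an open region in which all partial derivatives are nonzero.
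\end{example}

\begin{example}[Staircases]
Let $U(x)=\phi(x_1-x_2)+\psi(x_1+x_2)$, where $\phi$ and $\psi$ are piecewise linear with slopes $\pm1$ and grow linearly at infinity. Almost everywhere exactly one partial derivative vanishes. The function equal to $\theta_1\phi'(x_1-x_2)$ if $\theta_1=\theta_2$, and to $-\theta_1\psi'(x_1+x_2)$ otherwise, is conserved. So without convexity an invariant set may have infinitely many boundary lines.
\end{example}

\subsection{Main results}

In each example, two coordinates exchange roles across a hyperplane: on each side, $U$ depends on one of them but not on the other.

\begin{definition}[Creases]
A \emph{diagonal hyperplane} is a set $H=\{x:x_i-\sigma x_j=c\}$ with $i\ne j$, $\sigma=\pm1$ and $c\in\R$. A point $x\in H$ is a \emph{corner} of $H$ if $\partial^*U(x)$ contains two vectors
\[
r+se_i\quad\text{and}\quad r+\sigma se_j,\qquad\text{with } s\ne0,\quad r_i=r_j=0 .
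\]
We call $H$ a \emph{crease} if its corners have positive $(d-1)$-dimensional measure outside every bounded set.
\end{definition}

We use two conditions on the tails.

\begin{growth}\label{gc1}
$U(x)\to\infty$ as $|x|\to\infty$.
\end{growth}

\begin{growth}\label{gc2}
$U(x)-(d-2)_+\ln|x|\to\infty$ as $|x|\to\infty$.
\end{growth}

\begin{theorem}[Ergodicity]\label{thm:ergodic}
Suppose that $U$ has no crease. Under Growth Condition~\ref{gc2},
\[
\lim_{t\to\infty}\|P_t(z,\cdot)-\pi\|_{\rm TV}=0\qquad\text{for all }z\in E .
\]
Under Growth Condition~\ref{gc1}, the same holds for almost all $z$.
\end{theorem}

A $C^1$ potential has no corners, so this contains \cite[Theorem 1]{BRZ}, with a weaker growth condition and no hypothesis on local minima. There is no crease either if $U$ is $C^1$ outside a bounded set, or if $U$ is the sum of a $C^1$ function and an $\ell^1$ penalty.

To describe what happens when creases are present, consider a finite partition of $E$, up to a null set. Its \emph{switching graph} is the undirected graph on the parts in which $O$ and $O'$ are joined if, for some $i$, the set $\{z\in O:F_iz\in O',\ \lambda_i(z)>0\}$ has positive measure. We identify a set of vertices with the union of the corresponding parts.

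\begin{theorem}[Ergodic decomposition]\label{thm:decomposition}
Suppose that Growth Condition~\ref{gc1} holds.
\begin{enumerate}
\item[(i)] Up to a null set, $E$ is the union of countably many ergodic components $C_k$. For almost every $z\in C_k$, $P_t(z,\cdot)\to\pi(\cdot\mid C_k)$ in total variation. Under Growth Condition~\ref{gc2}, $P_t(z,\cdot)$ converges in total variation to a mixture of these measures for every $z\in E$.
\item[(ii)] If the line $x+\R\theta$ is not contained in a crease, then some neighbourhood of $(x,\theta)$ lies in a single component, up to a null set.
\item[(iii)] Suppose that there are finitely many creases. For each $\theta$, cut $\R^d\times\{\theta\}$ into cells along the creases parallel to $\theta$. The ergodic components are the connected components of the switching graph of these cells.
\end{enumerate}
\end{theorem}

\begin{remark}
If $U$ is the sum of a $C^1$ function and a semialgebraic one, then it is $C^1$ off the zero set of a nonzero polynomial. Every crease lies in this set, which contains only finitely many hyperplanes, so (iii) applies. After multiplying the coordinates by almost any positive constants, none of these hyperplanes is diagonal, and Theorem~\ref{thm:ergodic} applies.
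\end{remark}

Now let $U$ be convex. Since $e^{-U}$ is integrable, $U$ grows at least linearly and both growth conditions hold. Let $a$ be the centre of the smallest axis-parallel box containing the minimizers of $U$. Define the \emph{profiles} $m_k$ and the \emph{orientation} $\chi=(\chi_{ij})_{i\ne j}$ by
\[
m_k(t)=\min\{U(x):x_k=t\},\qquad
\chi_{ij}(x,\theta)=\sign\big((x_i-a_i)\theta_j-(x_j-a_j)\theta_i\big).
\]
We discard the null set on which some $\chi_{ij}$ vanishes.

\begin{theorem}[Log-concave targets]\label{thm:convex}
Let $U$ be convex and $d\ge2$.
\begin{enumerate}
\item[(i)] The orientation has $2^{d-1}(d-1)!$ level sets, and the ergodic components are the connected components of their switching graph. In particular, the process is ergodic if and only if this graph is connected.
\item[(ii)] For the canonical rates, there are exactly $2^{d-1}(d-1)!$ components if and only if $U$ is a function of $\|x-a\|_\infty$. For $d=2$, the process is therefore ergodic for every other convex potential.
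\item[(iii)] If the process is not ergodic, then there are $i\ne j$ and $\sigma=\pm1$ such that $m_i(a_i+\sigma t)=m_j(a_j+t)$ for all $t\in\R$.
\end{enumerate}
\end{theorem}

By (iii), the process is ergodic as soon as one sublevel set of $U$ has pairwise different widths in the $d$ coordinate directions.

In the plane, a complete answer is available without convexity.

\begin{theorem}[Planar targets]\label{thm:plane}
Let $d=2$, let the rates be canonical, and suppose that Growth Condition~\ref{gc1} holds. There are at most two ergodic components. There are two if and only if there exist Borel functions $\alpha,\beta:\R\to\{-1,1\}$ such that, almost everywhere,
\begin{equation}\label{eq:plane}
\partial_1U(x)=0\ \text{ if }\alpha(x_1-x_2)=\beta(x_1+x_2),\qquad \partial_2U(x)=0\ \text{ otherwise}.
\end{equation}
In that case the map $\theta\mapsto-\theta$ exchanges the two components.
\end{theorem}

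Consequently, in the plane each limit in Theorem~\ref{thm:decomposition}(i) has the correct position marginal. Example~\ref{ex:cube} shows that this fails for $d=3$.

\begin{remark}
These results give no rate of convergence. We do not know whether the bound $2^{d-1}(d-1)!$ holds for nonconvex potentials when $d\ge3$.
\end{remark}

\subsection{Strategy}

The proof in \cite{BRZ} builds admissible trajectories and then perturbs them, which requires continuous rates. We keep its division into a deterministic and a probabilistic part, but study conserved quantities instead of trajectories. For kinetic equations with degenerate collision rates, the relation between such stationary solutions and convergence to equilibrium is developed in \cite{HL}.

Section~\ref{sec:conserved} is the deterministic part and contains the new arguments. If a conserved indicator is not locally constant, it oscillates on a sequence of shrinking balls. We translate these balls along a maximal affine subspace on which the oscillation persists. A combinatorial lemma and a virial identity force this subspace to be a crease. One step uses a linear version of the rigidity of gradients taking two values \cite{BJ}. The amount of oscillation turns out to be a conserved quantity in dimension $d-1$, and for convex potentials this permits an induction on the dimension.

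Section~\ref{sec:ergodicity} is the probabilistic part. It follows \cite{BRZ} in examining the coordinates that never switch, and obtains convergence from a theorem of Pich\'or and Rudnicki \cite{PR}. The main results are proved in Section~\ref{sec:proofs}.

\section{Conserved quantities}\label{sec:conserved}

Growth Condition~\ref{gc1} is assumed throughout this section.

\subsection{Definitions and two lemmas}

\begin{definition}[Conserved indicators]
A Borel function $f:E\to\{0,1\}$ is a \emph{conserved indicator} for $U$ if
\begin{align}
f(x+t\theta,\theta)&=f(x,\theta)&&\text{for all }x,\theta,t,\label{eq:lines}\\
\partial_iU(x)\big(f(x,\theta)-f(x,F_i\theta)\big)&=0&&\text{for all $i,\theta$ and almost all }x.\label{eq:flips}
\end{align}
We write $S_f=\{x:f(x,\theta)=1\text{ for some }\theta\}$. A point $(x,\theta)$ is \emph{singular} if there is no neighbourhood of $x$ on which $f(\cdot,\theta)$ is almost everywhere constant.
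\end{definition}

If a bounded function satisfies \eqref{eq:lines} almost everywhere for each $t$, then its essential supremum along lines is a version that satisfies \eqref{eq:lines} everywhere. We always use such versions.

\begin{remark}\label{rem:constant}
A conserved indicator without singular points is almost everywhere constant. Indeed, each $f(\cdot,\theta)$ is then constant. These constants agree by \eqref{eq:flips}, since no partial derivative of a function tending to infinity vanishes almost everywhere.
\end{remark}

The first lemma says that a stationary flow of particles which all advance in one direction must somewhere go uphill on average.

\begin{lemma}[Virial identity]\label{lem:virial}
Let $A$ be an affine subspace and $W:A\to\R$ a locally Lipschitz function tending to infinity. Let $\mathcal V$ be a set of velocities parallel to $A$, and $\ell$ an affine function with $\partial_\theta\ell=1$ for all $\theta\in\mathcal V$. For $\theta\in\mathcal V$, let $G_\theta\ge0$ be a bounded Borel function on $A$, invariant under translations along $\theta$. If $\sum_\theta G_\theta\,\partial_\theta W=0$ almost everywhere on $\{\ell>0\}$, then every $G_\theta$ vanishes almost everywhere.
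\end{lemma}

\begin{proof}
For $M\in\R$, the function $\Phi=\ell_+(M-W)_+$ is Lipschitz with compact support. Integrating along lines gives
\[
0=\sum_\theta\int_AG_\theta\,\partial_\theta\Phi
=\sum_\theta\int_{\{\ell>0\}}G_\theta\,(M-W)_+-\int_{\{W<M\}}\ell_+\sum_\theta G_\theta\,\partial_\theta W .
\]
The last integral is zero and $M$ is arbitrary. So $G_\theta=0$ almost everywhere on $\{\ell>0\}$, and by translation invariance on all of $A$.
\end{proof}

The second lemma will compare the values of a conserved indicator at two nearby positions.

\begin{lemma}[Two functions on the cube]\label{lem:cube}
Let $T\subset\R^d$ be a linear subspace, $K=\{k:e_k\in T\}$, and $\theta\in T$ a velocity. Let $\phi,\phi':\{-1,1\}^d\to\{0,1\}$ agree at all velocities outside $T$, with $\phi(\theta)=1$ and $\phi'(\theta)=0$. Let $I,J$ be sets of indices outside $K$ such that $\phi\circ F_i=\phi$ for $i\in I$ and $\phi'\circ F_j=\phi'$ for $j\in J$.
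\begin{enumerate}
\item[(a)] We have $\phi'(F_i\theta)=1$ for all $i\in I$, and $I\cap J=\emptyset$.
\item[(b)] If $I$ and $J$ are nonempty, then they are singletons $\{i\}$ and $\{j\}$, and
\[
\theta_ie_i+\theta_je_j\in T,\qquad\phi(F_iF_j\theta)=0,\qquad\phi'(F_iF_j\theta)=1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $k\notin K$, then $F_k$ maps velocities in $T$ to velocities outside $T$. Hence $\phi'(F_i\theta)=\phi(F_i\theta)=1$ for $i\in I$, and $\phi(F_j\theta)=\phi'(F_j\theta)=0$ for $j\in J$. This proves (a).

For $i\in I$ and $j\in J$ it follows that $\phi(F_iF_j\theta)=0$ and $\phi'(F_iF_j\theta)=1$. Therefore $F_iF_j\theta\in T$, that is, $\theta_ie_i+\theta_je_j\in T$. Suppose that $I$ contains a second index $k$, so that also $\theta_ke_k+\theta_je_j\in T$. Then $\theta_ie_i+\theta_ke_k\notin T$, because $e_i$ is in the span of these three vectors. So $F_iF_k\theta\notin T$, and
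\[
\phi'(F_jF_iF_k\theta)=\phi'(F_iF_k\theta)=\phi(F_iF_k\theta)=1,\qquad
\phi(F_jF_iF_k\theta)=\phi(F_j\theta)=0 .
\]
This is impossible, since $F_k(F_iF_j\theta)\notin T$. By symmetry, $J$ is a singleton too.
\end{proof}

\subsection{Singular points lie on creases}

Let $H=\{x_i-\sigma x_j=c\}$. Dropping the $j$th coordinate identifies $H$ with $\R^{d-1}$, and the velocities parallel to $H$ with $\{-1,1\}^{d-1}$. The flip of the $i$th component then corresponds to $F_iF_j$. We may thus speak of conserved indicators for $U|_H$. Dropping the $i$th coordinate instead gives the same notion.

Let $U|_H$ be differentiable at $x$, and let $s$ be its derivative along $e_i+\sigma e_j$. For a unique $r$ with $r_i=r_j=0$, its differential is represented by each of the vectors
\[
p^i(x)=r+se_i,\qquad p^j(x)=r+\sigma se_j .
\]

\begin{proposition}\label{prop:crease}
Let $(x^0,\theta^0)$ be a singular point of a conserved indicator $f$. The line $x^0+\R\theta^0$ lies in a diagonal hyperplane $H=\{x_i-\sigma x_j=c\}$ with the following properties.
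\begin{enumerate}
\item[(a)] $H$ is a crease.
\item[(b)] $f\ne f\circ F_iF_j$ on a set of positive measure.
\item[(c)] There is a conserved indicator $f'$ for $U|_H$, not almost everywhere zero, such that for almost every $x\in S_{f'}\subset H$ and every null set $N\subset\R^d$, each of $p^i(x)$ and $p^j(x)$ is the limit of $\nabla U$ along a sequence in $S_f\setminus N$ tending to $x$.
\end{enumerate}
In particular, there are no singular points if $d=1$.
\end{proposition}

\begin{proof}
\emph{Step 1: measuring the oscillation.}
Let $B$ be the open unit ball of $\R^d$, with normalized Lebesgue measure. Define seminorms on $L^2(B)$ by
\[
[\varphi]_0=\Big\|\varphi-\int_B\varphi\Big\|_{L^2},\qquad
[\varphi]_l=\sup\Big\{\int_B\varphi\,\partial_l\zeta:\ \zeta\in C_c^\infty(B),\ \|\nabla\zeta\|_{L^2}\le1\Big\}\quad(1\le l\le d).
\]
They vanish on constants, and $[\varphi]_l\le[\varphi]_0\le\|\varphi\|_{L^2}$. Ne\v cas's inequality \cite[Section I.2]{GR} states that
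\begin{equation}\label{eq:necas}
[\varphi]_0\le c_d\sum_{l=1}^d[\varphi]_l\qquad\text{for all }\varphi\in L^2(B).
\end{equation}

Every neighbourhood of $x^0$ contains density points of both level sets of $f(\cdot,\theta^0)$. Sliding a small ball from one to the other, we find $h_n\to0$ and $\rho_n\to0$, with $\rho_n>0$, such that $f(\cdot,\theta^0)$ has mean $1/2$ on $x^0+h_n+\rho_nB$. For $(x,\theta)\in E$, $\xi\in B$ and $0\le l\le d$, set
\[
y_n(x,\xi)=x+h_n+\rho_n\xi,\qquad G_n^l(x,\theta)=\big[f(y_n(x,\cdot),\theta)\big]_l .
\]
The functions $G_n^l(\cdot,\theta)$ are continuous, bounded by $1$, and invariant under translations along $\theta$.

\medskip
\emph{Step 2: a maximal subspace.}
Call a linear subspace $T$ \emph{active} if it is spanned by velocities, contains $\theta^0$, and for some velocity $\theta$ the sequence $G_n^0(\cdot,\theta)$ does not tend to $0$ in $L^1_{\rm loc}(x^0+T)$. The line $\R\theta^0$ is active, since $G_n^0(\cdot,\theta^0)=1/2$ on $x^0+\R\theta^0$. The space $\R^d$ is not, by continuity of translations in $L^2_{\rm loc}$. Fix a maximal active subspace $T\ne\R^d$. Let $A=x^0+T$, let $W=U|_A$, and let $\Pi$ be the orthogonal projection onto $T$. Null subsets of $A$ refer to the Lebesgue measure of $A$.

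If $\eta\notin T$ is a velocity, then $T+\R\eta$ is not active. As $G^0_n(\cdot,\eta)$ is invariant along $\eta$, it follows that $G^0_n(\cdot,\eta)\to0$ in $L^1_{\rm loc}(A)$. After passing to a subsequence, we may therefore assume that:
\begin{itemize}
\item for all velocities $\eta\notin T$, $G_n^0(\cdot,\eta)\to0$ almost everywhere on $A$;
\item for all velocities $\theta\in T$ and all $l$, $G_n^l(\cdot,\theta)$ converges weak-$*$ in $L^\infty(A)$ to a function $G^l(\cdot,\theta)\ge0$, invariant along $\theta$;
\item $G^0$ is not almost everywhere zero.
\end{itemize}
Call $x\in A$ \emph{good} if $G_n^0(x,\eta)\to0$ for all $\eta\notin T$, if $W$ has a gradient $w=w(x)\in T$ at $x$, and if $\Pi p=w$ for all $p\in\partial^*U(x)$. Since $T$ is spanned by velocities, \eqref{eq:chain} and Fubini's theorem show that almost every point of $A$ is good. At a good point,
\begin{equation}\label{eq:tangential}
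\Pi\nabla U(y)\to w\quad\text{as $y\to x$ through points of differentiability of $U$ in $\R^d$.}
\end{equation}

Let $K=\{k:e_k\in T\}$ and $w_K=\sum_{k\in K}w_ke_k$. Call $\{i,j\}$ a \emph{pair} if $e_i+\sigma e_j\in T$ and $e_i-\sigma e_j\perp T$ for some sign $\sigma$. In that case $w_j=\sigma w_i$. A \emph{block} is a pair or a singleton of $K$. Distinct blocks are disjoint, since no vector of $T$ has exactly one nonzero coordinate in a pair. If $b$ is a block, then $F_b$ permutes the velocities in $T$.

\medskip
\emph{Step 3: analysis at a good point.}
Let $x$ be good and let $\theta\in T$ be a velocity. In this step, $n$ runs along a subsequence on which $G_n^0(x,\theta)\ge\varepsilon>0$, assuming that there is one. Let $N\subset\R^d$ be any null set, enlarged so that off $N$ the function $U$ is differentiable and \eqref{eq:flips} holds.

Let $B_n$ be the set of $\xi\in B$ such that $y_n(x,\xi)\notin N$ and, for each velocity $\eta\notin T$, the function $f(y_n(x,\cdot),\eta)$ takes its majority value at $\xi$. Since $x$ is good, the measure of $B_n$ tends to $1$. Split $B_n$ into $B_n^1$ and $B_n^0$ according to the value of $f(y_n(x,\xi),\theta)$. For large $n$, both parts have measure at least $\varepsilon^2/2$. Given $\xi\in B_n^1$ and $\xi'\in B_n^0$, put
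\begin{equation}\label{eq:choice}
\begin{gathered}
y=y_n(x,\xi),\qquad y'=y_n(x,\xi'),\\
I=\{k\notin K:\partial_kU(y)\ne0\},\qquad J=\{k\notin K:\partial_kU(y')\ne0\}.
\end{gathered}
\end{equation}
Then Lemma~\ref{lem:cube} applies to $\phi=f(y,\cdot)$ and $\phi'=f(y',\cdot)$.

\begin{claim}
Suppose that $w\ne w_K$. Then the support of $w-w_K$ is a pair $\{i,j\}$, and along the subsequence
\begin{align}
G_n^l(x,\theta)-G_n^l(x,F_iF_j\theta)&\to0&&(0\le l\le d),\label{eq:claim1}\\
G_n^l(x,\theta)&\to0&&(1\le l\le d,\ l\notin\{i,j\}).\label{eq:claim2}
\end{align}
Moreover, $w_K+2w_ie_i$ and $w_K+2w_je_j$ are limits of $\nabla U$ along sequences in $S_f\setminus N$ tending to $x$, and $f\ne f\circ F_iF_j$ on a set of positive measure.
\end{claim}

Indeed, by \eqref{eq:tangential}, for large $n$ the sets $I$ and $J$ are nonempty for all choices of $\xi,\xi'$. By Lemma~\ref{lem:cube}, $I=\{i\}$, $J=\{j\}$ and $e_i+\sigma e_j\in T$ with $\sigma=\theta_i\theta_j$, and both $y$ and $y'$ lie in $S_f\setminus N$.

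Consider any sequence of choices, with $n\to\infty$, along which $i$ and $j$ are constant and $\nabla U(y)$ and $\nabla U(y')$ converge. Both limits project onto $w$, so they have the form $w_K+se_i$ and $w_K+s'e_j$, with $s\ne0$ and $se_i-s'e_j\perp T$. Taking the scalar product with $e_i+\sigma e_j$ gives $s'=\sigma s$. Hence $\{i,j\}$ is a pair, and
\[
w=\Pi(w_K+se_i)=w_K+\tfrac s2(e_i+\sigma e_j).
\]
So $\{i,j\}$ is the support of $w-w_K$, and $s=2w_i$, $s'=2w_j$.

By compactness, all choices give this same pair once $n$ is large. Since $I$ depends only on $\xi$ and $J$ only on $\xi'$, which of the two indices forms $I$ depends only on $n$. Splitting the subsequence in two, we may suppose that it is always $i$. By compactness again, and by Lemma~\ref{lem:cube}(b), we have uniformly for $y=y_n(x,\xi)$ with $\xi\in B_n$:
\begin{align}
f(y,F_iF_j\theta)&=1-f(y,\theta),\label{eq:swap}\\
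\partial_iU(y)&=2w_if(y,\theta)+o(1),\notag\\
\partial_lU(y)&=w_l+o(1)\qquad(l\notin\{i,j\}).\notag
\end{align}
All these functions are bounded, so the three relations also hold up to $o(1)$ in $L^2(B)$. The first gives \eqref{eq:claim1} and the last assertion of the claim. The vector field $\xi\mapsto\nabla U(y_n(x,\xi))$ is a gradient, so the equality of mixed distributional derivatives gives, for $l\notin\{i,j\}$,
\[
2|w_i|\,G_n^l(x,\theta)=\big[\partial_iU(y_n(x,\cdot))\big]_l+o(1)
=\big[\partial_lU(y_n(x,\cdot))\big]_i+o(1)=o(1).
\]
This is \eqref{eq:claim2}, and the claim is proved.

\medskip
\emph{Step 4: passing to the limit.}
For all velocities $\theta\in T$, almost everywhere on $A$,
\begin{align}
w_k\,G^l(\cdot,\theta)&=0&&\text{if $k$ is in no block, }0\le l\le d,\label{eq:L1}\\
w_k\big(G^l(\cdot,\theta)-G^l(\cdot,F_b\theta)\big)&=0&&\text{if $k$ is in the block $b$, }0\le l\le d,\label{eq:L2}\\
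w_k\,G^l(\cdot,\theta)&=0&&\text{if $k$ is in the pair $b$, }1\le l\le d,\ l\notin b.\label{eq:L3}
\end{align}
By dominated convergence, it suffices to show that the same expressions with $G_n^l$ in place of $G^l$ tend to $0$ at each good point $x$ with $w_k\ne0$. If $k\in K$, then $\partial_kU\ne0$ almost everywhere near $x$ by \eqref{eq:tangential}, so $G_n^l(x,\theta)=G_n^l(x,F_k\theta)$ for large $n$. If $k\notin K$, suppose that one of the expressions stays away from $0$ along a subsequence. Since $G^l_n\le G^0_n$, Step 3 applies along a further subsequence, to $\theta$ or, in case \eqref{eq:L2}, possibly to $F_b\theta$. The claim then says that $k$ belongs to a pair for which \eqref{eq:claim1} and \eqref{eq:claim2} hold. This is a contradiction in each of the three cases.

We deduce that, for any $0\le l\le d$ and $1\le k\le d$,
\begin{equation}\label{eq:vanish}
w_kG^l=0\text{ almost everywhere outside a bounded set}\quad\Longrightarrow\quad G^l=0 .
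\end{equation}
To see this, fix a sign $\tau$ and let $\mathcal V$ be the set of velocities $\theta\in T$ with $\theta_k=\tau$. Let $\ell(x)=\tau x_k-R$, with $R$ so large that $\{\ell>0\}$ avoids the bounded set. On $\{\ell>0\}$ consider
\[
\sum_{\theta\in\mathcal V}G^l(\cdot,\theta)\,\partial_\theta W
=\sum_{m=1}^dw_m\sum_{\theta\in\mathcal V}\theta_mG^l(\cdot,\theta).
\]
If $m$ is in no block, the $m$th term vanishes by \eqref{eq:L1}. If $m$ is in a block containing $k$, it vanishes by hypothesis, as $|w_m|=|w_k|$. If $m$ is in another block $b$, then $F_b$ permutes $\mathcal V$, and the contributions of $\theta$ and $F_b\theta$ cancel by \eqref{eq:L2}. Lemma~\ref{lem:virial}, applied for both signs $\tau$, gives \eqref{eq:vanish}.

\medskip
\emph{Step 5: the subspace is a crease.}
Since $G^0\ne0$, \eqref{eq:L1} and \eqref{eq:vanish} show that every index is in a block. Since $T\ne\R^d$, there is a pair. By \eqref{eq:L3} and \eqref{eq:vanish}, $G^l=0$ for every $l\ge1$ outside this pair. If there were two pairs, then $G^1,\dots,G^d$ would all vanish, and so would $G^0$, by \eqref{eq:necas}. So there is exactly one pair $\{i,j\}$, and $A$ is a diagonal hyperplane $H$. It contains $x^0+\R\theta^0$, and
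\[
p^i=w_K+2w_ie_i,\qquad p^j=w_K+2w_je_j .
\]

By \eqref{eq:L2}, $f'=\1_{\{G^0>0\}}$ is a conserved indicator for $U|_H$, and it is not almost everywhere zero. By dominated convergence, $\limsup_nG_n^0(x,\theta)>0$ for almost every $x$ with $G^0(x,\theta)>0$. Hence Step 3 applies at almost every $x\in S_{f'}$.

By \eqref{eq:vanish}, the set $S_{f'}\cap\{w_i\ne0\}$ has positive measure outside every bounded set. By the claim, almost all its points are corners. The claim thus gives (a), (b), and (c) at the points where $w_i\ne0$.

It remains to prove (c) when $w_i=w_j=0$, so that $p^i=p^j=w$. Choose $y,y'$ as in \eqref{eq:choice}. If $I=\emptyset$, then $\partial_iU$ vanishes at $y\in S_f$. If $I\ne\emptyset$, then $y'\in S_f$ and $J\ne\{i,j\}$, by Lemma~\ref{lem:cube}(a). In either case we obtain points of $S_f\setminus N$, tending to $x$, at which $\partial_iU$ or $\partial_jU$ vanishes. By \eqref{eq:tangential}, along these points $\partial_iU+\sigma\partial_jU\to0$, and $\partial_kU\to w_k$ for $k\in K$. Therefore $\nabla U\to w$.
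\end{proof}

\subsection{Convex potentials}

For a function $V$ on $\R^d$, write $m_k^V(t)=\inf\{V(x):x_k=t\}$, so that $m_k=m_k^U$. The set $S_f$ may miss a large part of the space, as in Example~\ref{ex:cube}. The next lemma shows that the values of $U$ on $S_f$ nevertheless determine its profiles.

\begin{lemma}[Profiles]\label{lem:profiles}
Let $U$ be convex, and let $f$ be a conserved indicator which is not almost everywhere zero.
\begin{enumerate}
\item[(a)] If $V:\R^d\to\R$ is convex and $V=U$ almost everywhere on $S_f$, then $m_k^V\ge m_k^U$ for all $k$.
\item[(b)] If $H=\{x_i-\sigma x_j=c\}$ is given by Proposition~\ref{prop:crease} for a singular point of $f$, then $a\in H$ and $m_i(a_i+\sigma t)=m_j(a_j+t)$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $d$. If $f$ has no singular point, in particular if $d=1$, then $f=1$ by Remark~\ref{rem:constant}, and $V=U$. Otherwise take $H$ and $f'$ from Proposition~\ref{prop:crease}, and put
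\[
m_k^H(t)=\inf\{U(x):x\in H,\ x_k=t\}\ \ge\ m_k^U(t).
\]
We show that $m_k^V\ge m_k^H$ for all $k$, which implies (a).

Almost everywhere on $\{V=U\}$ the gradients of $V$ and $U$ exist and agree. So there is a null set $N$ such that $V=U$ and $\nabla V=\nabla U$ on $S_f\setminus N$. By Proposition~\ref{prop:crease}(c), for almost every $x\in S_{f'}$ we have $V(x)=U(x)$, and both $p^i(x)$ and $p^j(x)$ are subgradients of $V$ at $x$.

Let $\widetilde V=\inf_{x_j}V$, a convex function of the other $d-1$ coordinates. The $j$th component of $p^i(x)$ is zero. Hence $\widetilde V$ has an affine minorant, so it is finite, and the infimum is attained at each of the points $x$ above. Identifying $H$ with $\R^{d-1}$ by dropping $x_j$, we get $\widetilde V=U|_H$ almost everywhere on $S_{f'}$. The induction hypothesis, applied to $U|_H$, $f'$ and $\widetilde V$, yields $m_k^V=m_k^{\widetilde V}\ge m_k^H$ for $k\ne j$. Exchanging the roles of $i$ and $j$ covers $k=j$.

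For (b), take $V=U$ to obtain $m_k=m_k^H$. Thus $m_i(c+\sigma t)=m_j(t)$ for all $t$. Since $a_k$ is the midpoint of the interval on which $m_k$ is minimal, $a_i=c+\sigma a_j$, and (b) follows.
\end{proof}

\begin{proposition}\label{prop:orientation}
Let $U$ be convex. The orientation $\chi$ takes $2^{d-1}(d-1)!$ values, and every conserved indicator is almost everywhere equal to a function of $\chi$.
\end{proposition}

\begin{proof}
Put $u_k=\theta_k(x_k-a_k)$, so that $\chi_{ij}=\theta_i\theta_j\sign(u_i-u_j)$. For a velocity $\theta$ and an ordering $(k_1,\dots,k_d)$ of the indices, consider the convex open cell
\[
O(\theta;k_1,\dots,k_d)=\{x:u_{k_1}>\dots>u_{k_d}\}\times\{\theta\}.
\]
A diagonal hyperplane through $a$ and parallel to $\theta$ has the form $\{u_i=u_j\}$. By Proposition~\ref{prop:crease} and Lemma~\ref{lem:profiles}(b), a conserved indicator $f$ has no singular point in any of these $2^dd!$ cells. It is therefore almost everywhere constant on each of them.

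Define the \emph{successor} of the cell above to be $O(F_{k_1}\theta;k_2,\dots,k_d,k_1)$. Let $D$ be the part of the cell where $u_{k_1}>\max_{l\ne k_1}|u_l|$. The flip $F_{k_1}$ maps $D$ into the successor and preserves $\chi$ on $D$. The open set $D$ is a union of half-lines parallel to $e_{k_1}$, along which $U\to\infty$. So $\partial_{k_1}U\ne0$ on a subset of $D$ of positive measure. Hence $f$, like $\chi$, takes the same value on a cell and on its successor.

Each orbit of the successor map consists of $2d$ cells, exactly one of which has $k_1=1$ and $\theta_1=1$. On that cell $\chi_{1l}=\theta_l$, so $\chi$ determines the velocity, and then also the ordering. The level sets of $\chi$ therefore correspond exactly to the $2^dd!/(2d)$ orbits.
\end{proof}

\section{Ergodicity}\label{sec:ergodicity}

\subsection{Time reversal and continuous components}

A \emph{control} on $[0,t]$ is a tuple $\mathbf u=(t_1,\dots,t_n;i_1,\dots,i_n)$, where $n\ge0$, $0<t_1<\dots<t_n<t$, and the $i_k$ are indices. Given $z\in E$, it defines the right-continuous trajectory $z_s=(x_s,\theta_s)$ which starts at $z$ and switches $i_k$ at time $t_k$. With respect to Lebesgue measure on times and counting measure on indices, the control followed by the process has density
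\begin{equation}\label{eq:density}
q(z,\mathbf u)=\prod_{k=1}^n\lambda_{i_k}(z_{t_k-})\ \exp\Big(-\int_0^t\sum_i\lambda_i(z_s)\,ds\Big).
\end{equation}
For fixed $\mathbf u$ and $s$, the map $z\mapsto z_s$ permutes the velocities and, for each velocity, translates the position. In particular it preserves null sets.

Fix $(x,\theta)\in E$ and a set of indices $I$. As long as no index outside $I$ has switched, the process started at $(x,\theta)$ lies at time $t$ in
\[
E_t=\{(y,\eta)\in E:\ y_j=x_j+t\theta_j\text{ and }\eta_j=\theta_j\text{ for all }j\notin I\}.
\]
Let $\mu_t$ be the measure on $E_t$ with density $e^{-U}$ with respect to Lebesgue measure in $(y_i)_{i\in I}$ and counting measure in $(\eta_i)_{i\in I}$. For $I=\emptyset$ it is a point mass. Let $P_t^I$ be the transition kernel of the process killed when an index outside $I$ switches. Finally, let $\widehat P_t$ be the kernel of the \emph{reversed process}, which in state $(y,\eta)$ moves with velocity $-\eta$ and switches $i$ at rate $\widehat\lambda_i=\lambda_i\circ F_i$.

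\begin{lemma}[Time reversal]\label{lem:reversal}
For all $s,t\ge0$ we have $\mu_sP_t^I\le\mu_{s+t}$. Moreover, $\pi(dz)P_t(z,dz')=\pi(dz')\widehat P_t(z',dz)$. In particular, $\pi$ is invariant.
\end{lemma}

\begin{proof}
We have $\lambda_i-\widehat\lambda_i=\theta_ig_i$. By \eqref{eq:chain}, along every trajectory,
\[
\int_0^t\sum_i(\lambda_i-\widehat\lambda_i)(z_r)\,dr=U(x_t)-U(x_0).
\]
Since $\lambda_{i_k}(z_{t_k-})=\widehat\lambda_{i_k}(z_{t_k})$, it follows that
\[
e^{-U(x_0)}q(z_0,\mathbf u)=e^{-U(x_t)}\,\widehat q(z_t,\mathbf u),
\]
where $\widehat q(z_t,\mathbf u)$ is the density for the reversed process, started at $z_t$, to follow $\mathbf u$ backwards. If $\mathbf u$ uses only indices in $I$, then $z_0\mapsto z_t$ is a bijection from $E_s$ to $E_{s+t}$ which preserves the product of Lebesgue and counting measure. Change variables and integrate over these controls. The integral of $\widehat q$ is at most $1$, which gives the inequality. Taking $I=\{1,\dots,d\}$ gives the identity.
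\end{proof}

The next observation is standard; see \cite{BH,BLMZ} and \cite[Section 3.1]{BRZ}.

\begin{lemma}[Continuous component]\label{lem:continuous}
Under $\P_{(x,\theta)}$, the law of $Z_t$, restricted to the event that the set of indices switched by time $t$ is exactly $I$, is absolutely continuous with respect to $\mu_t$.
\end{lemma}

\begin{proof}
Fix a sequence $i_1,\dots,i_n$ whose set of values is $I$. The final position is an affine function of $(t_1,\dots,t_n)$ with partial derivatives $\pm2e_{i_k}$, and these span $\R^I$. By \eqref{eq:density}, the switching times have a density. Sum over the countably many sequences.
\end{proof}

\subsection{Every component switches}

\begin{proposition}\label{prop:switch}
Let $E^\circ$ be the set of starting points from which, almost surely, every component of the velocity switches at least once. Then $\pi(E^\circ)=1$. Under Growth Condition~\ref{gc2}, $E^\circ=E$.
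\end{proposition}

\begin{proof}
If some component never switches, then $|X_t|\to\infty$. This event is $\P_\pi$-null, since under $\P_\pi$ the law of $X_t$ does not depend on $t$.

Now assume Growth Condition~\ref{gc2}. Fix $(x,\theta)$, a proper subset $I$ of the indices and an integer $s\ge1$. Let $\Omega$ be the event that all indices in $I$ switch by time $s$ and no other index ever switches. It suffices to show that $\Omega$ is null. Let $\varrho\mu_s$ be the restricted law of $Z_s$ given by Lemma~\ref{lem:continuous}, and let $\Lambda_t=\{(y,\eta)\in E_t:\|y-x\|_\infty\le t\}$. On $\Omega$ we have $Z_t\in\Lambda_t$. By the Markov property and Lemma~\ref{lem:reversal}, for $t\ge s$ and $M>0$,
\[
\P_{(x,\theta)}(\Omega)\le\int(\varrho-M)_+\,d\mu_s+M\mu_t(\Lambda_t).
\]
It is thus enough to show that $\liminf_{t\to\infty}\mu_t(\Lambda_t)=0$, and then to let $M\to\infty$. If $|I|=d-1$, this follows from
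\[
\int_0^\infty\mu_t(E_t)\,dt\le2^{d-1}\int_{\R^d}e^{-U}<\infty .
\]
If $|I|\le d-2$, then for $t\ge1$,
\[
\mu_t(\Lambda_t)\le(4t)^{d-2}\sup\{e^{-U(y)}:\|y-x\|_\infty=t\},
\]
which tends to $0$ by Growth Condition~\ref{gc2}.
\end{proof}

\subsection{Invariant sets and convergence}

\begin{lemma}[Invariant sets]\label{lem:invariant}
A set is invariant if and only if its indicator has a version $f$ which satisfies \eqref{eq:lines} and
\begin{equation}\label{eq:rates}
\lambda_i\,(f-f\circ F_i)=0\quad\text{almost everywhere, for all }i .
\end{equation}
Such an $f$ is a conserved indicator. For the canonical rates, every conserved indicator satisfies \eqref{eq:rates}.
\end{lemma}

\begin{proof}
By \eqref{eq:density}, invariance means that for each $t$ we have $f(z_t)=f(z)$ for almost all $(z,\mathbf u)$ with $q(z,\mathbf u)>0$. The control without switches gives \eqref{eq:lines} almost everywhere for each $t$, hence everywhere for a suitable version. The controls with one switch then give \eqref{eq:rates}. Conversely, \eqref{eq:lines} and \eqref{eq:rates} imply that for each $\mathbf u$ and almost every $z$ with $q(z,\mathbf u)>0$, the value $f(z_s)$ changes neither between switches nor at a switch. The last two assertions follow from $\lambda_i+\lambda_i\circ F_i=|g_i|+2\gamma_i$.
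\end{proof}

We use the following result.

\begin{cited}[Pich\'or and Rudnicki \cite{PR}]
Let $m$ be a $\sigma$-finite measure, and let $(Q_t)$ be a strongly continuous semigroup on $L^1(m)$ which maps probability densities to probability densities. Suppose that for some $t>0$, $Q_t$ dominates an integral operator with a measurable nonnegative kernel which is not almost everywhere zero. If $(Q_t)$ has exactly one invariant density, and this density is almost everywhere positive, then $Q_t\varrho$ converges to it in $L^1(m)$ for every density $\varrho$.
\end{cited}

\begin{proposition}\label{prop:convergence}
Up to a null set, $E$ is the union of countably many ergodic components $C_k$. For $z\in E^\circ$, $P_t(z,\cdot)$ converges in total variation to a mixture of the measures $\pi_k=\pi(\cdot\mid C_k)$. For almost every $z\in C_k$, the limit is $\pi_k$.
\end{proposition}

\begin{proof}
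Let $P_t^\circ(z,\cdot)$ be the law of $Z_t$ restricted to the event that all indices have switched by time $t$. By Lemma~\ref{lem:continuous}, $P_t^\circ(z,dz')=\kappa_t(z,z')\pi(dz')$, where $\kappa_t$ can be chosen jointly measurable. For an invariant set $C$, Proposition~\ref{prop:switch} gives
\begin{equation}\label{eq:mass}
\iint_{C\times C}\kappa_t\,d\pi\,d\pi=\int_CP_t^\circ(z,E)\,\pi(dz)\longrightarrow\pi(C)\qquad(t\to\infty).
\end{equation}
Suppose that $C$ contains no atom. For any $\varepsilon>0$, we can split it into finitely many invariant sets $D_m$ with $\pi(D_m)\le\varepsilon$. The left side of \eqref{eq:mass} is then the integral of $\kappa_t$ over $\bigcup_mD_m\times D_m$, a set of $\pi\otimes\pi$-measure at most $\varepsilon$. So it is zero, and $\pi(C)=0$. This proves the first assertion.

By Lemma~\ref{lem:reversal}, densities with respect to $\pi_k$ evolve under $\widehat P_t$, acting on $L^1(\pi_k)$. This semigroup is strongly continuous, because $\widehat P_t\varphi\to\varphi$ pointwise as $t\to0$ for bounded continuous $\varphi$. For large $t$ it dominates a nonzero integral operator, by \eqref{eq:mass}. If $\varrho$ is an invariant density, then $\E_{\pi_k}[\varrho(Z_0)\mid Z_t]=\varrho(Z_t)$. The case of equality in Jensen's inequality for the square root gives $\varrho(Z_0)=\varrho(Z_t)$ almost surely. So the sets $\{\varrho>c\}$ are invariant, and $\varrho=1$. The theorem of Pich\'or and Rudnicki therefore applies on each component. Summing over $k$, we obtain $\nu P_t\to\sum_k\nu(C_k)\pi_k$ in total variation for every finite measure $\nu\ll\pi$.

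Apply this to $\nu=P_s^\circ(z,\cdot)$, and put $\nu_s=\sum_kP_s^\circ(z,C_k)\pi_k$. Then
\[
\limsup_{t\to\infty}\|P_t(z,\cdot)-\nu_s\|_{\rm TV}\le1-P_s^\circ(z,E).
\]
For $z\in E^\circ$, the right side tends to $0$ as $s\to\infty$. Hence $(\nu_s)$ is Cauchy, its limit is a mixture of the $\pi_k$, and $P_t(z,\cdot)$ has the same limit. For almost every $z\in C_k$ we have $P_t(z,C_k)=1$ for all integers $t$, so that the limit is $\pi_k$.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:ergodic}]
By Lemma~\ref{lem:invariant}, the indicator of an invariant set has a conserved version. It has no singular point, by Proposition~\ref{prop:crease}(a), so it is constant by Remark~\ref{rem:constant}. There is thus a single ergodic component. Propositions~\ref{prop:switch} and~\ref{prop:convergence} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomposition}]
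Part (i) follows from Propositions~\ref{prop:switch} and~\ref{prop:convergence}.

In (ii), Proposition~\ref{prop:crease} shows that the indicator of each invariant set is almost everywhere constant near $(x,\theta)$. We must show that this constant is $1$ for some component. If not, every neighbourhood of $(x,\theta)$ meets infinitely many components in positive measure. Choose distinct components $C_{k_n}$ such that $C_{k_n}$ meets the ball of radius $1/n$ around $(x,\theta)$ in positive measure. The indicator of the invariant set $\bigcup_nC_{k_{2n}}$ is then singular at $(x,\theta)$, a contradiction.

In (iii), each cell is open and connected, so by (ii) it lies in one component, up to a null set. Invariant sets are therefore unions of cells. The indicator of any union of cells satisfies \eqref{eq:lines}. It satisfies \eqref{eq:rates} exactly when no edge of the switching graph joins the union to its complement. We conclude by Lemma~\ref{lem:invariant}.
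\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By Proposition~\ref{prop:orientation}, invariant sets are unions of level sets of $\chi$, and the indicators of these level sets satisfy \eqref{eq:lines}. The description of the components follows as in the previous proof. Since Growth Condition~\ref{gc2} holds, Theorem~\ref{thm:decomposition}(i) shows that the process is ergodic exactly when there is one component. This proves (i).

For (ii), suppose that the numbers $|x_l-a_l|$ are distinct. The flip $F_k$ preserves $\chi_{kl}$ if $|x_k-a_k|>|x_l-a_l|$, and reverses it otherwise. So for the canonical rates, the graph has no edge between distinct vertices if and only if, for each $k$, $\partial_kU=0$ almost everywhere on $\{|x_k-a_k|<\|x-a\|_\infty\}$. This says that $U$ is constant on each open facet of each axis-parallel cube centred at $a$. As $U$ is continuous and $d\ge2$, it is equivalent to $U$ being a function of $\|x-a\|_\infty$.

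For (iii), a process which is not ergodic has a nonconstant conserved indicator. This indicator has a singular point by Remark~\ref{rem:constant}, and Lemma~\ref{lem:profiles}(b) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
By Lemma~\ref{lem:invariant}, invariant sets correspond to conserved indicators. Let $f$ be a nonconstant one. Then $\check f(x,\theta)=f(x,-\theta)$ is conserved, and so are $\max(f,\check f)$ and $\min(f,\check f)$. These two functions are invariant under $F_1F_2$. By Proposition~\ref{prop:crease}(b) they have no singular points, so they are constant, and necessarily equal to $1$ and $0$. Thus $\check f=1-f$ almost everywhere. Every nontrivial invariant set therefore has probability $1/2$. So there are at most two components, and if there are two, $\theta\mapsto-\theta$ exchanges them.

The indicators which satisfy \eqref{eq:lines} and $\check f=1-f$ are those of the form
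\[
2f(x,\theta)-1=\begin{cases}\theta_1\,\alpha(x_1-x_2)&\text{if }\theta_1=\theta_2,\\ \theta_1\,\beta(x_1+x_2)&\text{if }\theta_1\ne\theta_2,\end{cases}
\]
with $\alpha,\beta:\R\to\{-1,1\}$ Borel. The flip $F_1$ changes the value of such an $f$ exactly where $\alpha(x_1-x_2)=\beta(x_1+x_2)$, and $F_2$ changes it exactly on the complement. Hence \eqref{eq:flips} is equivalent to \eqref{eq:plane}.
\end{proof}

\end{document}
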